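# The Reference Energy Needed for Helstrom-Limited Detection of Phase-Shift Keying Coherent States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many photons a receiver must hold in its phase reference to detect Phase-Shift Keying (PSK) coherent states near the Helstrom limit. The signal is one of $M$ equiprobable, equally spaced, noiseless coherent states of mean photon number $n$, with $M$ fixed. The receiver may use any reference state and any measurement that commutes with the total photon number. We prove that, as $n\to\infty$, a mean of $(n/s_M)\log n+O(n)$ reference photons is necessary and sufficient to come within any fixed factor greater than one of the Helstrom error. Here $s_M$ is the first positive root of $\mathrm{Re}\exp(s(e^{2\pi i/M}-1))=1/2$. For binary PSK the cost is $2n\log_2 n+O(n)$, whereas a laser reference at the signal frequency needs at least order $n^2$ photons. With $R$ reference photons per signal photon, the optimal error exponent falls short of the Helstrom exponent by $\Theta(e^{-s_MR})$, and it is $\Theta(R^{2/3})$ for $R\le1$.

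## I. Introduction

The Helstrom limit [1] is the standard benchmark for quantum receivers. For PSK signals it takes one resource for granted. All the signals have the same photon statistics, so a receiver can tell them apart only by comparison with a phase reference. The Dolinar receiver [2], which attains the limit for binary PSK (BPSK), uses an arbitrarily strong one.

Lo and Bloch [3] initiated the study of error exponents for Dolinar-like receivers with an energy budget proportional to the signal energy. They characterized the open-loop exponent and plotted their error bound against the budget. In those plots the Helstrom limit is a horizontal line, because it charges nothing for the reference. This suggests our question: *if every photon of the local signal is counted, and the receiver is otherwise unrestricted, what curve replaces that line, and at what energy does it come close to it?*

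That a finite reference limits measurements is the content of the Wigner–Araki–Yanase theorem and its quantitative versions [4]–[6]. For binary signals with a *coherent* reference, the minimum error was studied by van Enk [7], and Zoratti et al. [8] expressed it as an exact series. Navascués and Popescu [9] optimized the reference state for a *two-level* target. They found an additive measurement error of order $E^{-2}$ at mean energy $E$, compared with $E^{-1}$ for a coherent reference. Additive estimates of this kind do not settle our question, since the Helstrom error is exponentially small in $n$. Error exponents under a symmetry constraint appear in [10], and strong converse exponents with i.i.d. copies of a fixed reference state appear in [11]. To our knowledge, the problem in which the reference state is optimized and the signal grows with it has not been treated.

Our contributions, for ideal detection and every fixed $M\ge2$, are 1) the least reference energy that brings the error within a factor $e^L$ of the Helstrom limit, up to an additive $O(n)$, uniformly for $L$ between a positive constant and $n$; 2) the order $(nE^2)^{1/3}$ of the logarithm of the optimal error, for reference energies $E$ between a sufficiently large constant and $n$; 3) a separation from laser references in both regimes.

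Section II collects notations and Section III gives the model. Section IV states the results, which are proved in Appendices A–D.

## II. Notations

Logarithms are natural unless a base is shown. We fix an integer $M\ge2$ and put
$$\theta\triangleq 2\pi/M,\qquad \omega\triangleq e^{i\theta},\qquad d\triangleq|1-\omega|,\qquad \Omega\triangleq\{\omega,\dots,\omega^{M-1}\}.$$
The Poisson law of mean $t$ is $\mathrm{Poi}(t)$. We write $p_k(t)\triangleq e^{-t}t^k/k!$, also for complex $t$. The expectation of $Y$ restricted to an event $F$ is $\mathbb E[Y;F]$. Constants, including those implicit in $O(\cdot)$ and $\Theta(\cdot)$, may depend on $M$.

Let $s=s_M$ be the smallest positive solution of
$$\mathrm{Re}\,e^{s(\omega-1)}=e^{-s(1-\cos\theta)}\cos(s\sin\theta)=\tfrac12. \tag{1}$$
Minimality gives $\cos(t\sin\theta)>1/2$ for $t\in[0,s]$. Hence $\psi\triangleq s\sin\theta$ satisfies
$$0\le\psi<\pi/3,\qquad \log(2\cos\psi)=s(1-\cos\theta). \tag{2}$$

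## III. Problem setting

The transmitter sends one copy of $|\alpha\omega^m\rangle$, with $m$ uniform on $\{0,\dots,M-1\}$ and $n\triangleq\alpha^2>0$. The minimum error probability over all measurements is the Helstrom limit $P_{\rm H}(n)$.

A *receiver with reference energy $E$* has two parts.

- A reference system whose number operator $\hat N_{\rm R}$ has spectrum in $\{0,1,\dots\}$. It is prepared independently of the signal in a state $\tau$ with $\mathrm{tr}(\tau\hat N_{\rm R})\le E$. The state may be mixed and may occupy many modes.
- A positive operator-valued measure (POVM) $\{\Pi_m\}$ on signal and reference that commutes with their total photon number.

The commutation condition says that $\tau$ is the only source of optical phase [4]. It holds for any combination of passive optics, photon counters, classical feedback, loss and dark counts. It also allows nonlinear optics, provided that the pumps are counted in $\tau$, in units of the signal photon energy.

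The budget counts the photons prepared, whether or not they are absorbed. This differs from [3], which charges for the displacement $u$. There, a beam splitter of transmissivity $\gamma$ needs the local signal $\ell=u/\sqrt{1-\gamma}$, so a deterministic displacement of energy $\mathcal E$ uses $\mathcal E/(1-\gamma)$ reference photons.

Let $P^\star(n,E)$ be the infimum of the error probability over receivers with reference energy $E$. Let $P_{\rm cl}(n,E)$ be the same infimum over *laser references*, meaning mixtures of multimode coherent states at the signal frequency. We study
$$E^\star(n,L)\triangleq\inf\{E:\ P^\star(n,E)\le e^LP_{\rm H}(n)\},\qquad \beta(R)\triangleq-\lim_{n\to\infty}\tfrac1n\log P^\star(n,Rn),$$
and define $\beta_{\rm cl}(R)$ likewise from $P_{\rm cl}$.

The problem has a classical form. Let $X\sim\mathrm{Poi}(n)$ and $Z$ be the independent photon numbers of signal and reference, and let $N\triangleq X+Z$. For $0\le j<M$ and $\zeta\in\Omega$, set
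$$\pi_j\triangleq\mathbb P\{X\equiv j \bmod M\mid N\},\qquad \Phi_\zeta\triangleq\mathbb E[\zeta^X\mid N],\qquad H_\zeta(n,Z)\triangleq\mathbb E|\Phi_\zeta|^2.$$
Also set
$$\chi\triangleq\sum_{\zeta\in\Omega}|\Phi_\zeta|^2,\qquad \varepsilon(\pi)\triangleq1-\frac1M\Big(\sum_j\sqrt{\pi_j}\Big)^2.$$

**Lemma III.1.**

(a) Every receiver whose reference has photon number $Z$ has error at least $P(n,Z)\triangleq\mathbb E[\varepsilon(\pi)]$. This value is attained with the single-mode reference $\sum_k\sqrt{\mathbb P\{Z=k\}}\,|k\rangle$.

(b) We have $\chi/(2M)\le\varepsilon(\pi)\le\chi$, and $\varepsilon(\pi)=(1/4+o(1))\chi$ as $\chi\to0$.

(c) Let $\nu=1$ if $M=2$ and $\nu=2$ otherwise. Then $e^{nd^2}P_{\rm H}(n)$ lies in $[1/(2M),M]$ and tends to $\nu/4$ as $n\to\infty$.

(d) For $|z|\le1$, the generating function $G(z)\triangleq\mathbb E[z^Z]$ satisfies
$$|G(z)|^2\le H_\zeta(n,Z)\,G(|z|^2)\,e^{n|1-\zeta z|^2}. \tag{3}$$

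(e) For independent $Z_1,Z_2$, we have $H_\zeta(n_1+n_2,Z_1+Z_2)\le H_\zeta(n_1,Z_1)H_\zeta(n_2,Z_2)$. In particular, $H_\zeta(n,Z)$ is nonincreasing in $n$.

*Proof.* See Appendix A. ∎

Part (a) combines two known ingredients: the decomposition by total photon number [4], [8], and the minimum error for symmetric pure states [12], [13]. It says that a good reference is a nonnegative noise $Z$, of small mean, that hides $X \bmod M$ from an observer of $X+Z$.

## IV. Main results

### A. Theoretical results

**Theorem IV.1.** Fix $M\ge2$ and $L_0>0$. There are $C$ and $n_0$, depending only on $M$ and $L_0$, such that for all $n\ge n_0$ and $L\in[L_0,n]$,
$$\Big|E^\star(n,L)-\frac{n}{s_M}\log\frac nL\Big|\le Cn. \tag{4}$$
Moreover, for all $n>0$ and $R\ge0$,
$$P^\star(n,Rn)\ge\frac1{2M}\exp\left(-n\left[d^2-\frac{e^{-s_M(R+5)}}{e\,s_M}\right]\right). \tag{5}$$

*Proof.* See Appendix B. ∎

The reference that achieves (4) is a single-mode pure state. Its photon number is Poisson with a random mean, drawn from a modified Gumbel law.

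**Theorem IV.2.** For each $M\ge2$ there are $c,E_0>0$ such that, whenever $E_0\le E\le n$,
$$\frac1{2M}\,e^{-12(nE^2)^{1/3}}\le P^\star(n,E)\le M\,e^{-c(nE^2)^{1/3}}.$$
The lower bound holds for all $n>0$ and $E\ge0$.

*Proof.* See Appendix C. ∎

For comparison we record the behavior of laser references. The binary case with a pure reference is essentially contained in [8].

**Proposition IV.3.** For all $n>0$ and $E\ge0$,
$$\frac1{2M}\,e^{-d^2nE/(n+E)}\le P_{\rm cl}(n,E)\le M\,e^{-d^2nE/(n+E)}.$$
Hence $\beta_{\rm cl}(R)=d^2R/(1+R)$, and $P_{\rm cl}(n,E)\le e^LP_{\rm H}(n)$ requires
$$E\ge \frac{d^2n^2}{L+\log(2M^2)}-n.$$

**Corollary IV.4.** The limit $\beta(R)$ exists for all $R\ge0$. There are $c,C>0$, depending only on $M$, such that
$$c\,e^{-s_MR}\le d^2-\beta(R)\le C\,e^{-s_MR}\quad(R\ge0),$$
$$c\,R^{2/3}\le\beta(R)\le12\,R^{2/3}\quad(0\le R\le1).$$

*Proofs.* See Appendix D. ∎

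### B. Numerical values and comparison

Solving (1) gives the following rounded values.

| $M$ | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| Helstrom exponent $d^2$ | 4 | 3 | 2 | 0.586 |
| Coefficient $1/s_M$ of $n\log n$ | $2/\log2=2.885$ | 2.395 | 1.853 | 0.884 |

The two kinds of reference compare as follows.

| Quantity | Laser reference | Optimal reference |
|---|---|---|
| Energy to come within a fixed factor $e^L>1$ of $P_{\rm H}$ | at least order $n^2$ | $(n/s_M)\log n+O(n)$ |
| Gap to the Helstrom exponent | $d^2/(1+R)$ | $\Theta(e^{-s_MR})$ |
| Exponent as $R\to0$ | $\Theta(R)$ | $\Theta(R^{2/3})$ |
| Error for fixed $E\ge E_0$ as $n\to\infty$ | bounded away from $0$ | $\exp(-\Theta(n^{1/3}))$ |

In particular, no budget proportional to the signal energy attains the Helstrom exponent.

The lower bounds on the error cover receivers with feedback, loss and dark counts. The upper bounds assume ideal state preparation and an ideal joint measurement, for which we do not give a linear-optical implementation. We have not optimized the constants other than $s_M$, and we do not determine $\beta(R)$ exactly.

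## Appendix A. Proof of Lemma III.1

(a) Purify $\tau$ with an ancilla that carries no photons. The reference becomes $\sum_k\sqrt{\mathbb P\{Z=k\}}\,|e_k\rangle$, where $|e_k\rangle$ is a unit vector of photon number $k$. The POVM is block diagonal in the total photon number, whose law is that of $N$ under every hypothesis. Within a block, the normalized states are
$$|v_m\rangle=\sum_{j:\pi_j>0}\sqrt{\pi_j}\,\omega^{mj}|f_j\rangle,$$
where the orthonormal vectors $|f_j\rangle$ collect the terms with signal photon number congruent to $j$. By Minkowski's inequality,
$$\Big(\sum_m\|\Pi_m^{1/2}v_m\|^2\Big)^{1/2}\le\sum_j\sqrt{\pi_j}\Big(\sum_m\|\Pi_m^{1/2}f_j\|^2\Big)^{1/2}=\sum_j\sqrt{\pi_j}.$$
So the error in the block is at least $\varepsilon(\pi)$. For the stated pure reference no ancilla is needed, and the measurement vectors $M^{-1/2}\sum_{j:\pi_j>0}\omega^{mj}|f_j\rangle$, completed to a POVM on the block, give equality.

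(b) Expanding the squares and using Parseval's identity,
$$\varepsilon(\pi)=\frac1{2M}\sum_{j,k}(\sqrt{\pi_j}-\sqrt{\pi_k})^2,\qquad \chi=\frac12\sum_{j,k}(\pi_j-\pi_k)^2=M\sum_j\Big(\pi_j-\frac1M\Big)^2.$$
For $j\ne k$, the factor $(\sqrt{\pi_j}+\sqrt{\pi_k})^2$ is at most $2$, and it tends to $4/M$ as $\chi\to0$. This gives the lower bound and the asymptotics. For the upper bound,
$$\varepsilon(\pi)=\min_a\sum_j(\sqrt{\pi_j}-a)^2\le\sum_j(\sqrt{\pi_j}-M^{-1/2})^2\le\chi.$$

(c) The argument for one block, applied to the signal alone, gives $P_{\rm H}=\varepsilon(\pi)$ with $\pi$ the unconditional law of $X \bmod M$. For this law $\chi=\sum_{\zeta\in\Omega}e^{-n|1-\zeta|^2}$. Now apply (b).

(d) Apply the Cauchy–Schwarz inequality to the identity
$$\mathbb E[\Phi_\zeta z^N]=\mathbb E[\zeta^Xz^N]=G(z)\,e^{n(\zeta z-1)}, \tag{6}$$
using $\mathbb E|z|^{2N}=G(|z|^2)e^{n(|z|^2-1)}$.

(e) Write $X=X_1+X_2$ with independent $X_i\sim\mathrm{Poi}(n_i)$. By Jensen's inequality, conditioning on the pair $(X_1+Z_1,X_2+Z_2)$ instead of its sum can only increase the second moment. The resulting conditional expectation factorizes. Monotonicity follows by taking $Z_2=0$. ∎

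## Appendix B. Proof of Theorem IV.1

We give the achievability proof first and then the converse.

### Achievability

Let $\kappa\in(0,n]$ be a parameter. Put
$$b\triangleq n/s,\qquad A\triangleq36+12/s,\qquad x_0\triangleq\log(An/\kappa)>0.$$
Define the entire functions $f$ and $g$ by
$$f(x)\triangleq\exp\big(-\kappa(x+e^{-x/2}+e^{-x})\big),\qquad g(x)\triangleq\frac{f(x-x_0)}W,\qquad W\triangleq\int_{-x_0}^\infty f(x)\,dx.$$
Let $T$ have density $g$ on $[0,\infty)$, and given $T$ let $Z\sim\mathrm{Poi}(bT)$. Integrating over $x\ge0$ gives
$$W^{-1}\le\kappa e^{2\kappa}\le e^{3\kappa}. \tag{7}$$
The function $f(x)e^{\kappa x/2}$ decreases on $[2,\infty)$. Hence $T-x_0-2$, conditioned on being nonnegative, is stochastically smaller than an exponential variable of mean $2/\kappa$. Therefore
$$\mathbb E[Z]\le\frac ns\Big(\log\frac{An}\kappa+2+\frac2\kappa\Big). \tag{8}$$

For $n'\in(0,n]$ and $\zeta\in\Omega$, put $\sigma\triangleq n'(\zeta-1)/b$. Call $(n',\zeta)$ *admissible* if $|\mathrm{Im}\,\sigma|\le\pi/3$ and $\mathrm{Re}\,e^\sigma\ge1/2$. Since $\mathrm{Re}\,\sigma\le0$ and $\cos^2(y/2)\ge\cos y$, admissibility implies
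$$|\sigma|^2\le2,\qquad \mathrm{Re}\,e^{t\sigma}\ge\tfrac12\quad(0\le t\le1),\qquad 2\,\mathrm{Re}\,e^{\sigma/2}-1\ge\eta\triangleq\sqrt2-1. \tag{9}$$

The next claim shows that the phase $\zeta^X$ acts on this reference as a translation of $g$ by the complex number $\sigma$, up to a small remainder.

**Claim 1:** Let $(n',\zeta)$ be admissible, let $X'\sim\mathrm{Poi}(n')$ be independent of $(T,Z)$, and put $N'=X'+Z$. Then
$$\mathbb E[\zeta^{X'}\mid N']=e^{n'(\zeta-1)}\big(\mathbb E[h(T)\mid N']+\Delta\big),\qquad h(x)\triangleq\frac{g(x-\sigma)}{g(x)},$$
where
$$\mathbb E|h(T)|^2\le\rho(\kappa)\triangleq\Gamma(1+2\kappa)\Big(\frac e{\eta\kappa}\Big)^{2\kappa},\qquad \mathbb E|\Delta|^2\le2e^{-n}.$$

**Proof 1:** Let $q_k\triangleq\mathbb P\{N'=k\}=\int_0^\infty g(x)p_k(n'+bx)\,dx$. By the binomial theorem,
$$\mathbb E[\zeta^{X'};N'=k]=e^{n'(\zeta-1)}\int_0^\infty g(x)\,p_k(n'\zeta+bx)\,dx.$$
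The integrand is entire and decays as $\mathrm{Re}\,x\to\infty$, uniformly in horizontal strips. We may thus integrate from $0$ to $-\sigma$ and then along $-\sigma+[0,\infty)$. The integral becomes
$$B_k+\int_0^\infty g(x-\sigma)\,p_k(n'+bx)\,dx,$$
where
$$B_k\triangleq-\sigma\int_0^1g(-t\sigma)\,p_k\big(n'(t+(1-t)\zeta)\big)\,dt.$$
Dividing by $q_k$ gives the decomposition, with $\Delta=B_{N'}/q_{N'}$.

For real $x$, (9) gives
$$\frac{|f(x-\sigma)|^2}{f(x)}=\exp\Big(-\kappa\big[x-2\,\mathrm{Re}\,\sigma+(2\,\mathrm{Re}\,e^{\sigma/2}-1)e^{-x/2}+(2\,\mathrm{Re}\,e^{\sigma}-1)e^{-x}\big]\Big)\le e^{-\kappa x-\kappa\eta e^{-x/2}}.$$
The integral of the right side over $\mathbb R$ is $2\Gamma(2\kappa)(\eta\kappa)^{-2\kappa}$. Together with (7), this bounds $\mathbb E|h(T)|^2$ by $\rho(\kappa)$.

It remains to bound $\Delta$. Since $\kappa e^{x_0}=An$, (9) gives $|g(-t\sigma)|\le W^{-1}e^{\kappa x_0-An/2}$. Also $|p_k(\xi)|\le e^{2n}p_k(n')$ whenever $|\xi|\le n'$. Thus
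$$|B_k|\le\sqrt2\,W^{-1}e^{\kappa x_0-An/2+2n}\,p_k(n').$$
Next, restrict the integral defining $q_k$ to $[3,4]$. Using $\kappa e^{x_0/2}\le An$, $e^{-3/2}+e^{-3}<0.28$ and $p_k(n'+bx)\ge e^{-bx}p_k(n')$, we get
$$q_k\ge W^{-1}e^{\kappa x_0-4\kappa-0.28An-4b}\,p_k(n').$$
Finally, $\kappa x_0=An\,x_0e^{-x_0}\le0.37An$. With (7) and $\kappa\le n$, this yields
$$\mathbb E|\Delta|^2=\sum_k\frac{|B_k|^2}{q_k}\le2\exp\big(-0.35An+11n+4n/s\big)\le2e^{-n}.\qquad∎$$

**Claim 2:** There is $\delta>0$, depending only on $M$, such that
$$H_\zeta(n,Z)\le\big(\sqrt{\rho(\kappa)}+\sqrt2e^{-n/2}\big)^2\times\begin{cases}e^{-nd^2},&\zeta=\omega^{\pm1},\\ e^{-(1+\delta)nd^2},&\text{for all other }\zeta\in\Omega.\end{cases}$$

**Proof 2:** The pairs $(n,\omega^{\pm1})$ are admissible by (1) and (2). For any other $\zeta$, consider first $n'=nd^2/|1-\zeta|^2<n$. Then $\mathrm{Re}\,\sigma=-s(1-\cos\theta)$ and
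$$|\mathrm{Im}\,\sigma|=s(1-\cos\theta)\,\big|\cot(\tfrac12\arg\zeta)\big|<s(1-\cos\theta)\cot(\theta/2)=\psi.$$
So both admissibility conditions hold strictly, and $\sigma$ does not depend on $n$. We may therefore multiply $n'$ by $1+\delta$, for a small fixed $\delta$, and keep admissibility.

In both cases, use $H_\zeta(n,Z)\le H_\zeta(n',Z)$, Claim 1, and $|e^{n'(\zeta-1)}|^2=e^{-n'|1-\zeta|^2}$. ∎

We now choose $\kappa$. Put $L_1\triangleq7\log(4M^2)$.

*Case $L_1\le L\le n$.* Take $\kappa=L/7\ge1$. Since $\Gamma(1+y)\le y^y$ for $y\ge1$, we have $\rho(\kappa)\le(2e/\eta)^{2\kappa}\le e^{6\kappa}$. Lemma III.1 and Claim 2 give
$$P(n,Z)\le2Me^{6\kappa-nd^2}\le4M^2e^{6\kappa}P_{\rm H}(n)\le e^LP_{\rm H}(n).$$
By (8), $E^\star(n,L)\le(n/s)\log(n/L)+Cn$.

*Case $L_0\le L<L_1$.* Since $\rho(\kappa)\to1$ as $\kappa\to0$, we can fix $\kappa$, independently of $n$, with $\rho(\kappa)<e^{L_0}$. By (8), it suffices to show that
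$$\limsup_{n\to\infty}\frac{P(n,Z)}{P_{\rm H}(n)}\le\rho(\kappa). \tag{10}$$
Given $a>0$, Lemma III.1(b) provides $t>0$ such that, with $F\triangleq\{\chi>t\}$,
$$P(n,Z)\le(\tfrac14+a)\,\mathbb E[\chi]+\mathbb E[\chi;F].$$
Claim 2 gives $\mathbb E[\chi]\le(\nu\rho(\kappa)+o(1))e^{-nd^2}$, so $\mathbb P(F)\to0$. It also shows that the terms of $\mathbb E[\chi;F]$ with $\zeta\ne\omega^{\pm1}$ are $o(e^{-nd^2})$.

For $\zeta=\omega^{\pm1}$, apply Claim 1 with $n'=n$. The event $F$ is determined by $N$, so
$$e^{nd^2}\,\mathbb E[|\Phi_\zeta|^2;F]\le2\,\mathbb E[|h(T)|^2;F]+4e^{-n}.$$
For every $K>0$, (7) gives
$$\mathbb E[|h(T)|^2;F]\le K^2\,\mathbb P(F)+\kappa e^{2\kappa}\int_{\{x\in\mathbb R:\,|f(x-\sigma)|>Kf(x)\}}\frac{|f(x-\sigma)|^2}{f(x)}\,dx.$$
The last term does not depend on $n$, and it tends to zero as $K\to\infty$ by dominated convergence. Hence $\mathbb E[\chi;F]=o(e^{-nd^2})$. Applying Lemma III.1(c) and letting $a\to0$ proves (10).

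### Converse

Consider any $Z$ with $\mathbb E[Z]\le Rn$, and write $H_\omega(n,Z)=e^{-nd^2+\Lambda}$. Taking $z=1$ in (3) shows that $\Lambda\ge0$. For $w=\lambda+i\phi$ with $\lambda\ge0$, define
$$U(w)\triangleq\log|G(e^{-w})|,\qquad V(w)\triangleq\mathrm{Re}\Big(\frac{w\log w}s-\frac32w^2+5w\Big),$$
with the principal logarithm and $V(0)=0$. The function $U$ is nonpositive, upper semicontinuous, and subharmonic for $\lambda>0$. The function $V$ is continuous, and harmonic for $\lambda>0$. Both are invariant under complex conjugation.

**Claim 3:** The function $D\triangleq U-nV-\Lambda$ is nonpositive on the closed sector $\mathcal S\triangleq\{|w|\le1,\ |\arg w|\le\psi\}$.

**Proof 3:** For $\lambda\ge0$ we have $e^{-2\lambda}\le1-2\lambda+2\lambda^2$ and $|e^{-w}-1+w|\le|w|^2/2$. Therefore
$$\begin{aligned}|1-\omega e^{-w}|^2-d^2&=e^{-2\lambda}-1+2\,\mathrm{Re}\big[\omega(1-e^{-w})\big]\\&\le-2\lambda(1-\cos\theta)-2\phi\sin\theta+3|w|^2.\end{aligned} \tag{11}$$
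On the ray $\arg w=\psi$ we have $\lambda=|w|\cos\psi$, and so
$$2V(w)-V(2\lambda)=-\frac2s\big(\lambda\log(2\cos\psi)+\phi\psi\big)+3|w|^2.$$
By (2), this is exactly the right side of (11). On the other hand, (3) reads
$$2U(w)\le U(2\lambda)+\Lambda+n\big(|1-\omega e^{-w}|^2-d^2\big).$$
Combining these facts and using conjugation symmetry, we obtain
$$2D(w)\le D(2\,\mathrm{Re}\,w)\qquad\text{on the rays }\arg w=\pm\psi. \tag{12}$$

On the arc $|w|=1$ of $\mathcal S$ we have $\lambda\ge1/2$, so $V\ge-\sin\theta-3/2+5/2\ge0$. Also $V\ge0$ on the real interval $[1,2]$. Hence $D\le0$ on the arc and on $[1,2]$.

By the maximum principle, $D$ attains its maximum $D^*$ over $\mathcal S$ at a boundary point $w$. (For $M=2$, the sector is the segment $[0,1]$, all of whose points lie on the ray.) Suppose $D^*>0$. Then $w$ lies on one of the rays, and (12) gives $D(2\,\mathrm{Re}\,w)\ge2D^*$. This is impossible, since $D\le D^*$ on $[0,1]$ and $D\le0$ on $[1,2]$. ∎

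For $\lambda\in(0,1]$, Jensen's inequality and Claim 3 give
$$-Rn\lambda\le U(\lambda)\le\Lambda+n\Big(\frac{\lambda\log\lambda}s+5\lambda\Big).$$
The choice $\lambda=e^{-1-s(R+5)}$ yields $\Lambda\ge n\lambda/s$. Since $P(n,Z)\ge H_\omega(n,Z)/(2M)$, this proves (5).

If $P^\star(n,Rn)\le e^LP_{\rm H}(n)$ and $L\ge L_0$, then (5) and Lemma III.1(c) imply
$$\frac n{es}\,e^{-s(R+5)}\le L+\log(2M^2)\le L\Big(1+\frac{\log(2M^2)}{L_0}\Big).$$
Thus $Rn\ge(n/s)\log(n/L)-Cn$, which completes the proof of (4). ∎

## Appendix C. Proof of Theorem IV.2

Two ideas here come from Littlewood-type problems for polynomials [14], [15]: square exponents that create a zero of high order, and estimates on a short arc of the unit circle. Our setting also requires nonnegative coefficients, a bounded mean, and zeros at every point of $\Omega$.

### Achievability

**Claim 4:** There is $\mu\ge1$, depending only on $M$, with the following property. For every integer $r\ge3$, some nonnegative integer variable $Z_r$ has mean at most $\mu$ and a generating function satisfying
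$$|G(\zeta e^{i\phi})|\le Me^{-r}\qquad\text{for all }\zeta\in\Omega\text{ and }|\phi|\le\frac1{2Mr}.$$

**Proof 4:** Let $\mathcal X\triangleq\{2,3\}\cup\{k^2:0\le k\le r\}$. Its $r+3$ elements alternate in parity. For $x\in\mathcal X$, put $y_x=Mx$ if $x$ is even and $y_x=Mx+1$ if $x$ is odd. Define
$$a_0\triangleq1,\qquad a_x\triangleq-\prod_{x'\in\mathcal X\setminus\{0,x\}}\frac{y_{x'}}{y_{x'}-y_x}\quad(x\ne0).$$
These are the weights of the divided difference at the nodes $y_x$, multiplied by $\prod_{x\ne0}(-y_x)$. Hence $\sum_xa_x=0$, and $a_x$ has sign $(-1)^x$.

By the Hermite–Genocchi formula, a divided difference of order $j$ of the function $y\mapsto e^{iy\phi}$ has modulus at most $|\phi|^j/j!$. Since $y_x\le2Mx$, for $|\phi|\le1/(2Mr)$ we get
$$\Big|\sum_xa_xe^{iy_x\phi}\Big|\le\frac{6(r!)^2(2M|\phi|)^{r+2}}{(r+2)!}\le\frac{r!}{r^{r+2}}\le e^{-r}. \tag{13}$$

We next bound the weights uniformly in $r$. Each factor satisfies
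$$\frac{y_{x'}}{|y_{x'}-y_x|}\le\frac{Mx'+1}{M|x'-x|-1}\le\frac{x'}{|x'-x|}\exp\Big(\frac1{x'}+\frac1{|x'-x|}\Big).$$
The exponents sum over $x'$ to at most an absolute constant, because $|l^2-k^2|\ge(l-k)^2$. For $x=k^2$ with $k\ge3$, the remaining product is
$$\prod_{x'\ne0,x}\frac{x'}{|x'-x|}=\frac6{(k^2-2)(k^2-3)}\cdot\frac{2(r!)^2}{(r-k)!\,(r+k)!}\le\frac{12}{(k^2-2)(k^2-3)}.$$
For $x\le4$ this product is bounded, since $\prod_{l\ge3}(1-4/l^2)^{-1}<\infty$. It follows that $\sum_xy_x|a_x|$ is bounded in terms of $M$ alone.

Let $S\ge1$ be the common value of $\sum_{x\text{ even}}|a_x|$ and $\sum_{x\text{ odd}}|a_x|$. Define the probability generating functions
$$G_0(z)\triangleq\frac1S\sum_{x\text{ even}}|a_x|z^{y_x},\qquad G_1(z)\triangleq\frac1S\sum_{x\text{ odd}}|a_x|z^{y_x},\qquad G\triangleq\frac1M\sum_{j=0}^{M-1}G_0^{M-1-j}G_1^j.$$
The mean $G'(1)$ is bounded in terms of $M$. For $\zeta\in\Omega$ we have $G_0(\zeta z)=G_0(z)$, $G_1(\zeta z)=\zeta G_1(z)$ and $\sum_j\zeta^j=0$. So for $|z|=1$,
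$$|G(\zeta z)|=\frac1M\Big|\sum_j\zeta^jG_0(z)^{M-1-j}\big(G_1(z)^j-G_0(z)^j\big)\Big|\le M\,|G_1(z)-G_0(z)|.$$
The claim now follows from (13). ∎

Use $Z_r$ with a signal of $n_r\triangleq20M^2r^3$ photons. By (6) and Cauchy's estimate, for every $k$ and every $\zeta\in\Omega$,
$$\big|\mathbb E[\zeta^X;N=k]\big|\le\max_{|\phi|\le\pi}|G(\bar\zeta e^{i\phi})|\,e^{-n_r(1-\cos\phi)}\le Me^{-r}.$$
Here we used Claim 4 for $|\phi|\le1/(2Mr)$, and $1-\cos\phi\ge2\phi^2/\pi^2$ otherwise. Sum over $k\le e^{r/2}$, and bound the remaining terms by $\mathbb P\{N>e^{r/2}\}$ using Markov's inequality. This gives
$$H_\zeta(n_r,Z_r)\le\mathbb E|\Phi_\zeta|\le(2M+n_r+\mu)e^{-r/2}\le e^{-r/3}$$
for all $r\ge r_0$, where $r_0\ge3$ depends only on $M$.

Set $E_0\triangleq\max\{n_{r_0},8\mu\}$ and let $E_0\le E\le n$. Choose the least $r\ge r_0$ with $n_r\ge\mu n/E$. Then $n_r\le E_0n/E$, so $J\triangleq\lfloor n/n_r\rfloor\ge E/(2E_0)$.

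Let $Z$ be the sum of $J$ independent copies of $Z_r$. Its mean is at most $J\mu\le E$, and Lemma III.1 gives $P(n,Z)\le Me^{-Jr/3}$. Since $r^3\ge n/(20M^2E)$, we have $Jr/3\ge c(nE^2)^{1/3}$.

### Converse

Let $\mathbb E[Z]\le E$ and write $H_\omega(n,Z)=e^{-B}$. By (3) at $z=1$, we have $0\le B\le4n$. Put $\phi_0\triangleq\sqrt{B/(2n)}<\pi$. Then (3) gives
$$\log|G(\bar\omega e^{i\phi})|\le\tfrac12(-B+n\phi^2)\le-B/4\qquad(|\phi|\le\phi_0).$$
Elsewhere on the unit circle, $\log|G|\le0$. The Poisson kernel of the disk at the point $1/2$ is at least $1/3$. Jensen's inequality and subharmonicity therefore give
$$-E\log2\le\log G(1/2)\le-\frac13\cdot\frac{\phi_0}\pi\cdot\frac B4.$$
Thus $B^{3/2}\le37E\sqrt n$, which implies $B\le12(nE^2)^{1/3}$. The lower bound follows from $P(n,Z)\ge e^{-B}/(2M)$. ∎

## Appendix D. Proofs of Proposition IV.3 and Corollary IV.4

*Proposition IV.3.* A multimode coherent reference with $t$ photons on average has $Z\sim\mathrm{Poi}(t)$. Given $N$, the variable $X$ is then binomial, so
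$$\Phi_\zeta=\Big(\frac{t+n\zeta}{t+n}\Big)^N,\qquad H_\zeta(n,Z)=\exp\Big(-|1-\zeta|^2\frac{nt}{n+t}\Big).$$
The upper bound follows from Lemma III.1 with $t=E$.

For a fixed POVM, the error is linear in $\tau$. A mixture of coherent states therefore has error at least the average of $e^{-d^2nt/(n+t)}/(2M)$ over its components. This function of $t$ is convex and decreasing, so Jensen's inequality gives the lower bound. The requirement on $E$ follows by comparison with $P_{\rm H}(n)\le Me^{-nd^2}$. ∎

*Corollary IV.4.* Let
$$\Psi(n)\triangleq-\log\inf_{\mathbb E[Z]\le Rn}\ \max_{\zeta\in\Omega}H_\zeta(n,Z).$$
By Lemma III.1, $\Psi$ is nonnegative and superadditive, is at most $nd^2$, and differs from $-\log P^\star(n,Rn)$ by at most $\log(2M)$. Fekete's lemma shows that $\beta(R)$ exists.

The lower bound on $d^2-\beta(R)$ follows from (5). For the upper bound, let $C_1$ be the constant in (4) for $L_0=1$. If $R\ge C_1+1$, take $L=ne^{-s(R-C_1-1)}$. For large $n$, (4) gives $E^\star(n,L)<Rn$, and hence
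$$d^2-\beta(R)\le e^{s(C_1+1)}e^{-sR}.$$
For $R<C_1+1$, use $d^2-\beta(R)\le4$ and enlarge the constant. The bounds for $0<R\le1$ follow from Theorem IV.2 with $E=Rn$, and its lower bound also gives $\beta(0)=0$. ∎

## References

[1] C. W. Helstrom, *Quantum Detection and Estimation Theory*. Academic Press, 1976.

[2] S. J. Dolinar, "An optimum receiver for the binary coherent state quantum channel," MIT RLE Quarterly Progress Report 111, pp. 115–120, 1973.

[3] Y.-F. Lo and M. R. Bloch, "Active hypothesis testing for quantum detection of phase-shift keying coherent states," arXiv:2501.16218, 2025.

[4] S. D. Bartlett, T. Rudolph, and R. W. Spekkens, "Reference frames, superselection rules, and quantum information," *Rev. Mod. Phys.*, vol. 79, p. 555, 2007.

[5] M. Ahmadi, D. Jennings, and T. Rudolph, "The WAY theorem and the quantum resource theory of asymmetry," arXiv:1209.0921, 2012.

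[6] H. Tajima, K. Yamaguchi, R. Takagi, and Y. Kuramochi, "Universal tradeoff relations between resource cost and irreversibility of channels: General-resource Wigner–Araki–Yanase theorems and beyond," arXiv:2507.23760, 2025.

[7] S. J. van Enk, "Phase measurements with weak reference pulses," arXiv:quant-ph/0207142, 2002.

[8] F. Zoratti, N. Dalla Pozza, M. Fanizza, and V. Giovannetti, "An agnostic-Dolinar receiver for coherent states classification," arXiv:2106.11909, 2021.

[9] M. Navascués and S. Popescu, "How energy conservation limits our measurements," *Phys. Rev. Lett.*, vol. 112, 140502, 2014.

[10] F. Hiai, M. Mosonyi, and M. Hayashi, "Quantum hypothesis testing with group symmetry," arXiv:0904.0704, 2009.

[11] G. Bunth and P. Vrana, "Equivariant relative submajorization," arXiv:2108.13217, 2021.

[12] M. Ban, K. Kurokawa, R. Momose, and O. Hirota, "Optimum measurements for discrimination among symmetric quantum states and parameter estimation," *Int. J. Theor. Phys.*, vol. 36, pp. 1269–1288, 1997.

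[13] R. Nair, B. J. Yen, S. Guha, J. H. Shapiro, and S. Pirandola, "Symmetric M-ary phase discrimination using quantum-optical probe states," arXiv:1206.0673, 2012.

[14] P. Borwein, T. Erdélyi, and G. Kós, "Littlewood-type problems on [0,1]," *Proc. London Math. Soc.*, vol. 79, pp. 22–46, 1999.

[15] P. Borwein and T. Erdélyi, "Littlewood-type problems on subarcs of the unit circle," *Indiana Univ. Math. J.*, vol. 46, pp. 1323–1346, 1997.
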